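\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\diam}{\mathrm{diam}}
\title{The Total Communication Complexity of Decentralized\\ Nonconvex-Strongly-Concave Minimax Problems on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized minimax methods are usually compared by their number of communication rounds, although one round can occupy every link of the network. We determine how much has to be sent in total. For a connected graph $\G$ and a condition number $\kappa$, we define a quantity $\Gamma_\kappa(\G)$ from the distances in $\G$. We give a method that finds an $\epsilon$-stationary point of a nonconvex-strongly-concave problem with $\tilde O(\kappa^{o(1)}\Gamma_\kappa(\G)/\epsilon^2)$ one-hop messages, and we prove that every zero-respecting method needs $\Omega(\Gamma_\kappa(\G)/\epsilon^2)$. On a square grid of $K$ workers $\Gamma_\kappa=\Theta(\sqrt{K\kappa})$, as on the complete graph. We also prove a lower bound on the number of bits that holds for all protocols, with arbitrary encodings and unlimited local computation. In high dimension it is tight up to logarithms in the graph, the dimension and the accuracy. In particular, it determines the bit complexity of decentralized smooth nonconvex minimization on every graph.
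\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{loss}
\min_{x\in\R^d}\max_{y\in\R^{d'}}F(x,y)\triangleq\frac1K\sum_{k=1}^Kf^{(k)}(x,y),\qquad f^{(k)}=\frac1n\sum_{i=1}^nf_i^{(k)} .
\end{equation}
Worker $k$ holds $f^{(k)}$ and can talk only to its neighbors in a graph $\G$. Each $f^{(k)}$ is $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y$. We write $\kappa=L/\mu$ and $\Phi(x)=\max_yF(x,y)$. The goal is a point $\hat x$ with $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

Problems of this form arise in AUC maximization and robust learning on distributed data, where communication is often the main cost. Gao \cite{gao} combined variance reduction with gradient tracking and obtained $O(\kappa^3(1-\lambda)^{-2}\epsilon^{-2})$ rounds, where $1-\lambda$ is the spectral gap. Chen, Ye and Luo \cite{dream} obtained $\tilde O(\kappa^2(1-\lambda)^{-1/2}\epsilon^{-2})$. These methods avoid touching every sample in every step, but they still use every link in every step. Two questions therefore remain. How much communication does Eq.~\eqref{loss} require on a given network? And can local computation or compression reduce it?

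The answer depends on how many large, mutually distant groups of workers the network contains. An \emph{$(N,p,r)$-system} consists of $N\ge2$ disjoint nonempty sets of workers, each of size $pK/N$, whose pairwise distances are at least the integer $r\ge1$. Define
\begin{equation}\label{gamma}
\Gamma_\kappa(\G)=\max_{(N,p,r)\text{-systems}}\ r\sqrt N\,\min\{p\kappa,\sqrt{p\kappa}\}.
\end{equation}
Let $\Delta$ bound the initial gap of $\Phi$. Our contributions are as follows; Table~\ref{table} compares them with earlier methods.
\begin{itemize}
\item We develop a method that applies variance reduction to the network itself. On every connected graph it sends $\tilde O(K+\kappa^{o(1)}\Gamma_\kappa(\G)L\Delta/\epsilon^2)$ one-hop messages.
\item We prove that zero-respecting methods need $\Omega(\Gamma_\kappa(\G)L\Delta/\epsilon^2)$ messages, for every connected graph and every $\kappa\ge2$.
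\item We prove a lower bound on bits for all protocols. For bounded $\kappa$, and for nonconvex minimization, the bit complexity in high dimension is $\tilde\Theta(d\,\Gamma_1(\G)L\Delta/\epsilon^2)$ on every graph. On grids, expanders and stars the bound also has the right power of $\kappa$ for all $\kappa\le K$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
\toprule
Methods & Any graph & Square grid\\
\midrule
DSGDA \cite{gao} & $|E|\kappa^3(1-\lambda)^{-2}$ & $K^3\kappa^3$\\
DREAM \cite{dream} & $|E|\kappa^2(1-\lambda)^{-1/2}$ & $K^{3/2}\kappa^2$\\
\cite{ljj2,zhang21} with a spanning tree & $K\sqrt\kappa$ & $K\sqrt\kappa$\\
\cite{zhou} with shortest paths & $\diam(\G)\min\{\sqrt K\kappa,K^{3/4}\sqrt\kappa\}$ & $\min\{K\kappa,K^{5/4}\sqrt\kappa\}$\\
\midrule
Upper bound (Theorem~\ref{upper}) & $\kappa^{o(1)}\Gamma_\kappa(\G)$ & $\sqrt K\kappa^{1/2+o(1)}$\\
Lower bound (Theorem~\ref{zr}) & $\Gamma_\kappa(\G)$ & $\sqrt{K\kappa}$\\
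\bottomrule
\end{tabular}
\caption{Total number of one-hop messages, shown as the coefficient of $\epsilon^{-2}$ without logarithms, $L$ and $\Delta$. Here $|E|$ is the number of edges. Rows three and four run a single-machine method at one worker and route the gradients to it.}\label{table}
\end{table}

\section{Related Work}
\subsection{Minimax Optimization}
On one machine, the gradient complexity of nonconvex-strongly-concave problems is $\tilde\Theta(\sqrt\kappa L\Delta/\epsilon^2)$ \cite{ljj2,zhang21,li21}. For a mean-square smooth sum of $n$ components, Zhou \cite{zhou} established $\tilde\Theta(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L\Delta/\epsilon^2)$.

We borrow several tools from this literature. Our solver nests accelerated proximal point methods \cite{catalyst,ljj2}; a recursion with a subpolynomial loss also appears in \cite{wangli}. The dyadic gradient estimator follows \cite{snvrg,asi,arora}. Our hard instances use zero-chains \cite{carmon}, the dual chains of \cite{zhang21,li21}, and the quadratic coupling of \cite{zwy}. Spreading a hidden direction weakly over all components is the idea behind the oracle lower bounds of \cite{ptj}.

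\subsection{Decentralized Optimization}
Most decentralized complexity bounds count rounds, both for minimization \cite{scaman,lu} and for minimax problems \cite{xian,gao,dream}. The lower bounds in \cite{scaman,lu} use a worst-case graph and restrict how iterates are formed. Token methods \cite{hendrikx} count single messages, with guarantees in terms of random walks. With a central server, MARINA \cite{marina} uses compression to reach an uplink cost with leading term $\tilde O(d\sqrt K/\epsilon^2)$.

For unrestricted protocols, the lower bounds of \cite{tl,ka} concern convex problems and grow logarithmically in $1/\epsilon$. The communication complexity of discrete local search is studied in \cite{bdn}. Our proof uses pointer chasing \cite{nw}, a rectangle argument in the style of \cite{bfs}, and averaging over cuts as in \cite{crr}. We know of no earlier characterization of the total communication of nonconvex optimization on general graphs.

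\section{Variance Reduction over the Network}
\subsection{Problem Setup}
\begin{assumption}\label{graph}
The graph $\G$ is undirected and connected, with $K\ge2$ vertices. The workers know $\G$ and share random bits. A designated worker produces the output.
\end{assumption}
We measure the expected communication, summed over all edges, in two ways.

\emph{Messages.} A message is one transmission over one edge. In our method it holds at most two vectors of $\R^{d+d'}$. A method is \emph{zero-respecting} if it obeys the following rules. Each worker has a set of available coordinates, initially empty. It may add the support of a local gradient at any point supported on this set, as often as it likes. A message may make all of the sender's coordinates available to the receiver. The output is supported on available coordinates. This class contains the methods of Table~\ref{table}, started at the origin.

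\emph{Bits.} A \emph{protocol} may compute anything from its local functions and the messages received. A message is a self-delimiting bit string. We also charge for a header naming its round, sender and receiver, so that waiting does not transmit information for free. We allow up to $2^d$ rounds in the lower bound.

Throughout, $c$ and $C$ are sufficiently small and sufficiently large universal constants, which may change from line to line.

\subsection{Method}
One worker, the leader, stores the iterates $w=(x,y)$. It estimates changes of the gradient by contacting random sets of workers, small sets often and large sets rarely. For $\nu\in[\mu,L]$ define
\[
\A_\nu(w)=\big(\nabla_xF(w)+2Lx,\ -\nabla_yF(w)+(\nu-\mu)y\big),\qquad |g|_\nu^2=\frac{\|g_x\|^2}L+\frac{\|g_y\|^2}\nu .
\]

\paragraph{Estimating differences.} Lemma~\ref{tree} specifies the leader and, for each $R\ge1$, sampling probabilities $\pi_k$. The routine $\Diff_\nu(w,w',\delta)$ takes $R=3\sqrt{L/\nu}/\delta$ and puts each worker $k$ in a set $S$ independently with probability $\pi_k$. The leader sends $w,w'$ down a tree that reaches $S$. On the way back, the tree adds up
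\[
\sum_{k\in S}\frac{\nabla f^{(k)}(w)-\nabla f^{(k)}(w')}{K\pi_k}.
\]
Using this sum in place of $\nabla F(w)-\nabla F(w')$, the leader returns an estimate of $\A_\nu(w)-\A_\nu(w')$.

\paragraph{Solving subproblems.} Let $h=\lfloor\sqrt{\log_2\kappa}\rfloor$, $q=\kappa^{1/h}$ and $\delta=cq^{-4}\le0.01$. For $\nu\in\{\mu,q\mu,\dots,L\}$, the routine $\Solve_\nu(w,g)$ seeks $w'$ with a small \emph{residual} $g+\A_\nu(w')-\A_\nu(w)$. It repeats the update
\[
w^+=\Step_\nu(w,g),\qquad g\leftarrow g+\Diff_\nu(w^+,w,\delta/200),\qquad w\leftarrow w^+
\]
$\lceil C\log(1/\delta)\rceil$ times and returns $w$.

At the last level, $\Step_L(w,g)=w-g/(9L)$. For $\nu<L$, put $\beta=(q-1)\nu$ and $I=\lceil C\sqrt q\log q\rceil$. Then $\Step_\nu(w,g)$ runs Nesterov's method for a $\beta$-smooth, $(\beta/q)$-strongly convex function from $v_0=0$. At the query point $v_i$ it computes
\[
(x_i,y_i)=\Solve_{q\nu}\big(w,\ g-(0,\beta v_i)\big)
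\]
and uses $\beta(v_i+y-y_i)$ as the gradient. It returns $(x_I,y_I)$.

Finally, to \emph{refine $w$ at $z$} means to compute $g=\A_\mu(w)-(2Lz,0)$ exactly over a spanning tree and replace $w$ by $\Solve_\mu(w,g)$. Algorithm~\ref{alg} combines these routines.

\begin{algorithm}[h]
\caption{Proximal point method with sampled trees}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T=\lceil1600L\Delta/\epsilon^2\rceil$, $J=\lceil\log_2(2T)\rceil$, and $\sigma_0$ from Assumption~\ref{init}.
\STATE From the origin, refine $\lceil\log(2+\sigma_0^2/(\mu\Delta))\rceil$ times at $z=0$. Call the result $w_0$.
\STATE Compute $\hat a_0=\A_\mu(w_0)$ exactly.
\FOR{$t=1,\dots,T$}
\STATE $w_t=\Solve_\mu\big(w_{t-1},\ \hat a_{t-1}-(2Lx_{t-1},0)\big)$.
\STATE Let $2^j$ be the largest power of two dividing $t$. Set $\hat a_t=\hat a_{t-2^j}+\Diff_\mu\big(w_t,w_{t-2^j},2^{-j}/(100J)\big)$.
\ENDFOR
\STATE Draw $t$ uniformly from $\{0,\dots,T-1\}$. From $w_t$, refine $\lceil\log\kappa\rceil$ times at $z=x_t$, and output the $x$-block.
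\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Communication Complexity}
The first two assumptions below follow from those of \cite{gao}. In our hard instances the $n$ samples of a worker coincide, so these instances also satisfy the per-sample smoothness assumed there.
\begin{assumption}[Smoothness]\label{smooth}
Each $\nabla f^{(k)}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong concavity]\label{concave}
Each $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave, and $\kappa=L/\mu\ge2$.
\end{assumption}
\begin{assumption}[Initialization]\label{init}
$\Phi(0)-\inf\Phi\le\Delta$ and $\frac1K\sum_k\|\nabla f^{(k)}(0,0)\|^2\le\sigma_0^2$, where $\sigma_0^2\ge L\Delta$.
\end{assumption}
The function $\Phi$ is $2\kappa L$-smooth \cite{ljj1}. The notation $\tilde O$ hides powers of logarithms of $K$, $\kappa$, $d+d'$ and $\sigma_0/\epsilon$.

\begin{theorem}\label{upper}
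Under Assumptions~\ref{graph}--\ref{init}, let $\epsilon^2\le L\Delta$. Algorithm~\ref{alg} is zero-respecting and achieves $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. Its expected number of messages is
\[
\tilde O\Big(K+e^{C\sqrt{\log\kappa}\,\log\log(4\kappa)}\ \Gamma_\kappa(\G)\frac{L\Delta}{\epsilon^2}\Big).
\]
With rounded messages, the same accuracy is reached with $\tilde O(d+d')$ times as many bits.
\end{theorem}

In the next two theorems, an algorithm is \emph{correct} if $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions~\ref{smooth}--\ref{init}. The graph is any graph satisfying Assumption~\ref{graph}.

\begin{theorem}\label{zr}
Let $\epsilon^2\le cL\Delta/K$. There is an instance on which every correct zero-respecting method sends at least $c\,\Gamma_\kappa(\G)L\Delta/\epsilon^2$ messages in expectation, whatever their length.
\end{theorem}

\begin{theorem}\label{bits}
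Let $\epsilon^2\le cL\Delta/K$ and $d=d'\ge C(L\Delta/\epsilon^2)^3\log K$. For every correct protocol there is an instance on which its expected number of bits is at least
\[
c\,d\,\frac{L\Delta}{\epsilon^2}\ \max_{(N,p,r)\text{-systems}}rp\sqrt{N\min\{\kappa,N\}}\ \ge\ c\,d\,\Gamma_1(\G)\frac{L\Delta}{\epsilon^2}.
\]
The right-hand bound also holds for nonconvex minimization, that is, without the variable $y$.
\end{theorem}

\begin{corollary}\label{examples}
$\Gamma_\kappa(\G)$ is $\Theta(\sqrt{K\kappa})$ on a square grid and $\tilde\Theta(\sqrt{K\kappa})$ on graphs of polylogarithmic diameter. It is $\Theta(K\sqrt\kappa)$ on a ring. It is $\Theta(K^{3/4}\sqrt\kappa)$ on the tree formed by $\sqrt K$ paths of length $\sqrt K$ with a common endpoint.
\end{corollary}

\begin{corollary}\label{bitcor}
In the regime of Theorem~\ref{bits}, the optimal number of bits over all protocols is:
\begin{enumerate}
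\item[(a)] $\tilde\Theta(d\,\Gamma_1(\G)L\Delta/\epsilon^2)$ on every graph, for nonconvex minimization and for Eq.~\eqref{loss} with $\kappa=O(1)$;
\item[(b)] $d\sqrt{K\kappa}\,L\Delta/\epsilon^2$, up to logarithms and $\kappa^{o(1)}$, for $\kappa\le K$ on square grids and on graphs of polylogarithmic diameter.
\end{enumerate}
\end{corollary}

\begin{remark}
The grid and the complete graph have the same total cost, although their spectral gaps differ by a factor of order $K$. The grid and the tree of Corollary~\ref{examples} have different costs, although their diameters and edge counts have the same order.
\end{remark}

\begin{remark}
Algorithm~\ref{alg} makes $\tilde O(\kappa^{1/2+o(1)}L\Delta/\epsilon^2)$ calls to $\Diff$, and each takes $\tilde O(\diam(\G))$ rounds. So it needs about as many rounds as the accelerated method run over a shortest-path tree. Unlike gossip methods, it uses a leader and knowledge of the graph.
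\end{remark}

\subsection{Proof Sketch}
For Theorem~\ref{upper}, we show that an average over the workers can be estimated to relative error $1/R$ with $\tilde O(R\,\Gamma_\kappa/\sqrt\kappa)$ messages. The cost is linear in $R$ because sampled workers share paths. An estimate of this accuracy is needed about once in $R$ steps, so all scales $R$ cost about the same.

Both lower bounds use one function with $T$ stages. Finishing a stage requires a long vector, its \emph{key}, which is a sum of shares held by the $N$ groups of a system. The key leads to a short vector, the stage's \emph{name}, which is stored permanently. All keys pass through the same block of variables. Each stage can therefore cost $\Omega(Nd)$ bits although the whole problem has dimension $O(d)$. For Theorem~\ref{bits}, each group holds the true keys and names among many decoys. The true entries are the ones that all groups share, and we show that they cannot be found without computing the keys.

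\section{Conclusion}
We determined the number of messages that zero-respecting methods need for Eq.~\eqref{loss} on every graph, up to logarithms and $\kappa^{o(1)}$. In high dimension, no protocol improves the dependence on the graph, the dimension or the accuracy by more than logarithms. We did not determine the power of $\kappa$ for unrestricted protocols on all graphs. Removing the factor $\kappa^{o(1)}$ and weakening the dimension condition of Theorem~\ref{bits} are also left open.

\appendix
\section{Supplementary Materials}

\subsection{The Upper Bound}
Put $\psi(p)=\min\{p\sqrt\kappa,\sqrt p\}$ and $\Lambda=\Gamma_\kappa(\G)/\sqrt\kappa=\max r\sqrt N\psi(p)$.

\begin{lemma}\label{tree}
There is a leader $o$ and, for each $R\ge1$, there are probabilities $\pi_k\ge K^{-2}$ with the following properties. If $S$ contains each $k$ independently with probability $\pi_k$, then $S\cup\{o\}$ lies in a tree of depth $O(\diam(\G)\log K)$ with $O(R\Lambda\log^6K)$ edges in expectation. Moreover, for all vectors $v_1,\dots,v_K$,
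\begin{equation}\label{variance}
\E\Big\|\sum_{k\in S}\frac{v_k}{K\pi_k}-\frac1K\sum_kv_k\Big\|^2\le\frac1{R^2}\Big(\frac1K\sum_k\|v_k\|^2+\frac1\kappa\max_k\|v_k\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $o$ be the center of a ball of least radius that contains more than $K/2$ vertices.

\emph{Pieces.} For each scale $r=2^i$, $0\le i\le\lceil\log_2K\rceil$, we partition the vertices into colored pieces by ball growing \cite{ls}. To form one color, let $V'$ be the set of uncolored vertices. Pick a vertex of $V'$, and let $V_a$ be the set of vertices of $V'$ within distance $a(r-1)$ of it. Take the least integer $a\ge0$ with $|V_{a+1}|\le2|V_a|$; then $a\le\log_2K$. Make $V_a$ a piece, delete $V_{a+1}$ from $V'$, and repeat until $V'$ is empty.

This colors at least half of the uncolored vertices, so $O(\log K)$ colors suffice. Pieces of one color are at distance at least $r$. Each piece lies in a ball of radius $r\log_2K$.

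Call a piece \emph{central} if more than $K/2$ vertices are at distance less than $r$ from it. These vertices lie in a ball of radius $r\log_2(2K)$. That ball meets the ball defining $o$, whose radius is no larger. Hence a central piece lies within distance $O(r\log K)$ of $o$. At scale $1$ the pieces are singletons and none is central. At the largest scale all pieces are central.

\emph{Probabilities.} Group the non-central pieces into classes by scale, color, and size rounded down to a power of two. There are $O(\log^3K)$ classes. Suppose a class at scale $r$ has $N$ pieces and $pK$ vertices. If $N\ge2$, trimming the pieces to equal size gives an $(N,p',r)$-system with $p'\ge p/2$. If $N=1$, the piece and an equally large set at distance at least $r$ form a system. In both cases
\begin{equation}\label{class}
r\sqrt N\psi(p)\le2\Lambda .
\end{equation}
Give the class the rate $R^2\psi(p)^2/(pK)$, which is at least $K^{-2}$. Let $\pi_k$ be the minimum of $1$ and the rates of all classes that contain $k$.

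\emph{Variance.} The variance is at most $\sum_{k:\pi_k<1}\|v_k\|^2/(K^2\pi_k)$. Since $p/\psi(p)^2=\max\{1,1/(p\kappa)\}$, this is at most
\[
\sum_{\text{classes}}\frac{\max\{1,1/(p\kappa)\}}{R^2}\cdot\frac1K\sum_{k\in\text{class}}\|v_k\|^2 .
\]
Each summand is at most the right side of \eqref{variance}.

\emph{Tree.} By \eqref{class}, the expected number of pieces of a class that meet $S$ is at most
\[
\min\{N,R^2\psi(p)^2\}\le R\sqrt N\psi(p)\le2R\Lambda/r .
\]
Let $S_r$ contain one vertex of $S$ from each non-central piece of scale $r$ that meets $S$. Then $S_1=S$, and $S_r$ is empty at the largest scale. Every vertex of $S$ is within distance $O(r\log K)$ of $S_{2r}\cup\{o\}$. Join each vertex of $S_r$ to that set by a shortest path. The union of these paths connects $S$ to $o$ and has $O(R\Lambda\log^4K)$ edges in expectation. Take a breadth-first tree in it.

Replacing $R$ by $CR\log^{3/2}K$ finishes the proof.
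\end{proof}

\begin{lemma}\label{diff}
Let $a=\A_\nu(w)-\A_\nu(w')$. Then
\begin{equation}\label{mono}
L\|x-x'\|^2+\nu\|y-y'\|^2\le\ip a{w-w'}\le|a|_\nu^2 ,
\end{equation}
and $\E|\Diff_\nu(w,w',\delta')-a|_\nu^2\le\delta'^2|a|_\nu^2$ for every $\delta'\in(0,1]$.
\end{lemma}

\begin{proof}
The function $\hat F=F+L\|x\|^2-\frac{\nu-\mu}2\|y\|^2$ is $L$-strongly convex in $x$ and $\nu$-strongly concave in $y$. The number $\mathcal E=\ip a{w-w'}$ is the sum of four Bregman divergences, those of $\hat F(\cdot,y)$, $\hat F(\cdot,y')$, $-\hat F(x,\cdot)$ and $-\hat F(x',\cdot)$. This gives the first inequality in \eqref{mono}, and also
\[
\mathcal E\ge D\triangleq F(x,y)+\ip{\nabla_yF(x,y)}{y'-y}-F(x,y').
\]
Cauchy--Schwarz gives $\mathcal E\le|a|_\nu\sqrt{\mathcal E}$, which is the second inequality.

Let $v_k=\nabla f^{(k)}(w)-\nabla f^{(k)}(w')$. By smoothness, $\|v_k\|^2\le L^2\mathcal E/\nu\le\kappa L\mathcal E$. Co-coercivity of the smooth convex functions $-f^{(k)}(x,\cdot)$ gives a better bound on the $y$-blocks:
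\[
\frac1K\sum_k\|(v_k)_y\|^2\le2L^2\|x-x'\|^2+4LD\le6L\mathcal E .
\]
Apply \eqref{variance} to the two blocks separately. The mean squared error in $|\cdot|_\nu$ is at most $(2+7)L\mathcal E/(\nu R^2)=\delta'^2\mathcal E$.
\end{proof}

Below, the \emph{size} of a random vector is its root mean square norm.

\begin{lemma}\label{solve}
The residual of $\Solve_\nu(w,g)$ has size at most $\delta|g|_\nu$ in the norm $|\cdot|_\nu$. The parameters $R$ of all calls to $\Diff$ within one call of $\Solve_\mu$ sum to at most $\sqrt\kappa\,e^{C\sqrt{\log\kappa}\log\log(4\kappa)}$.
\end{lemma}

\begin{proof}
Suppose first that the residual of $\Step_\nu(w,g)$ always has size at most $0.95|g|_\nu$. Then the difference estimated in one update has size at most $2|g|_\nu$, and its error has size at most $\delta|g|_\nu/100$. So the size of the stored vector $g$ shrinks by a factor $0.96$ per update. The true residual equals the stored vector minus the sum of the errors. After $i$ updates its size is at most $(0.96^i+\delta/4)|g|_\nu$, as required.

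We prove the bound for $\Step_\nu$ by downward induction on $\nu$. The operator $\A_L$ is $L$-strongly monotone and $3L$-Lipschitz. So the squared residual of $\Step_L$ is at most $(1-\frac29+\frac19)|g|_L^2\le0.95^2|g|_L^2$.

Let $\nu<L$, and choose units so that $\nu=1$ and $|g|_\nu=1$. The residual map is the saddle operator of $\hat F$ plus a linear function. Minimize this function over the first block and negate it. The result is a $1$-strongly convex function of the displacement of the second block. Let $M$ be its Moreau envelope with penalty $\frac\beta2\|\cdot\|^2$. Then $M$ is $\beta$-smooth and $(\beta/q)$-strongly convex, with $\beta/q\ge\frac12$. By \eqref{mono}, its minimizer satisfies $\|v^*\|\le1$.

If the inner call at $v_i$ were exact, then $\beta(v_i+y-y_i)$ would equal $\nabla M(v_i)$. Given $v_i$, the residual $b_i$ of this call has size at most $\delta(1+\sqrt q\|v_i\|)$ in $|\cdot|_{q\nu}$, by induction. By \eqref{mono}, the gradient error $e_i$ satisfies $\|e_i\|\le\sqrt q\,|b_i|_{q\nu}$.

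For a $\mu_M$-strongly convex $M$ with condition number $q$, Proposition 4 of \cite{slb} states that the $i$-th iterate of Nesterov's method has suboptimality at most
\[
(1-q^{-1/2})^i\Big(\sqrt{2(M(0)-M(v^*))}+\sqrt{2/\mu_M}\sum_{j<i}(1-q^{-1/2})^{-(j+1)/2}\|e_j\|\Big)^2 .
\]
Each query point extrapolates two consecutive iterates, so
\[
\|v_i-v^*\|\le C\sqrt q\,e^{-i/(2\sqrt q)}+C\sum_{j<i}\|e_j\| .
\]
Recall that $I\le Cq$ and $\delta=cq^{-4}$. By induction on $i$, each $v_i$ has size $O(\sqrt q)$ and each $e_i$ has size $O(\delta q^{3/2})$. Hence $\nabla M(v_I)$ has size at most $\frac14+O(\delta q^{7/2})$. The residual of the returned point is $b_I+(0,\nabla M(v_I)+e_I)$. Its size in $|\cdot|_\nu$ is at most $\frac14+O(\delta q^{7/2})\le0.95$.

Finally, let $W_\nu$ be the sum of the parameters $R$ in one call of $\Solve_\nu$, with $W_{qL}=0$. Then
\[
W_\nu\le C\log q\,\big(\sqrt q\log q\;W_{q\nu}+q^4\sqrt{L/\nu}\big).
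\]
So $W_\mu\le\sqrt\kappa\,q^4(C\log^2q)^{h+1}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $\A=\A_\mu$ and $|\cdot|=|\cdot|_\mu$. The solution of $\A(w)=(2Lz,0)$ has first block $x^*(z)$, the minimizer in $\Psi(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}$. Put $D(z)=\sqrt L\|x^*(z)-z\|$. If $\A(w)-(2Lz,0)=b$, then \eqref{mono} gives $\sqrt L\|x-x^*(z)\|\le|b|$. Therefore
\begin{equation}\label{prox}
\Psi(x)\le\Psi(z)-D(z)^2+|b|^2,\qquad|\A(w)-(2Lx,0)|\le2D(z)+3|b| .
\end{equation}

\emph{Accuracy.} Define
\[
G_t=\A(w_t)-(2Lx_t,0),\quad b_t=\A(w_{t+1})-(2Lx_t,0),\quad e_t=\hat a_t-\A(w_t),\quad D_t=D(x_t),
\]
and write $\tn X=(\sum_{t<T}\E|X_t|^2)^{1/2}$. Line 1 leaves a residual of size at most $\sqrt\Delta$, and $D(0)^2\le\Delta$. By \eqref{prox}, $G_0$ has size at most $5\sqrt\Delta$, and $\E\Psi(x_0)\le\inf\Phi+2\Delta$.

The error $e_t$ is a sum of errors of calls in line 5, at most one for each level $j$. A call of level $j$ affects at most $2^j$ indices $t$. It covers $2^j$ increments $\A(w_{i+1})-\A(w_i)=b_i-G_i$, and calls of one level cover disjoint increments. By Lemma~\ref{diff} and Cauchy--Schwarz, its mean squared error is at most $2^{-j}(100J)^{-2}\sum_i\E|b_i-G_i|^2$, summed over the increments it covers. Adding the $J$ levels gives
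\[
\tn e\le0.01(\tn b+\tn G).
\]
Lemma~\ref{solve} gives $\tn b\le0.01(\tn G+\tn e)+\tn e$. Hence $\tn b\le0.03\tn G$.

Summing \eqref{prox} over $t$ gives
\[
\tn D\le\sqrt{2\Delta}+\tn b,\qquad\tn G\le5\sqrt\Delta+2\tn D+3\tn b .
\]
It follows that $\tn G\le10\sqrt\Delta$.

For the index $t$ drawn in line 7, $\|\nabla\Phi(x^*(x_t))\|=2\sqrt LD_t\le2\sqrt L|G_t|$. Given $w_t$, the last refinements make $\hat x-x^*(x_t)$ of size at most $|G_t|/(\kappa\sqrt L)$. Since $\Phi$ is $2\kappa L$-smooth,
\[
\E\|\nabla\Phi(\hat x)\|^2\le16L\tn G^2/T\le\epsilon^2 .
\]

\emph{Messages.} Line 5 makes at most $T/2^j$ calls of level $j$. Their parameters $R$ sum to $O(\sqrt\kappa\,TJ^2)$ over all levels. There are $T+\tilde O(1)$ calls of $\Solve_\mu$, and $\tilde O(1)$ exact gradients that cost $2(K-1)$ messages each. Lemmas~\ref{tree} and~\ref{solve} give the bound. All updates are blockwise linear combinations of gradients, so the method is zero-respecting.

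\emph{Bits.} Choose units with $L=\Delta=1$. Round every transmitted coordinate to a multiple of $\zeta$, and use a self-delimiting code for integers. Here ``polynomial'' refers to $K,\kappa,d+d',\sigma_0/\epsilon$.

The weights $1/(K\pi_k)$ are at most $K$. So rounding adds to each call an error of at most $\zeta$ times a polynomial. All the size estimates above are linear in the errors. An additive error is multiplied by $q^{O(1)}$ at each level of Lemma~\ref{solve}, hence by $\kappa^{O(1)}$ in all, and by a polynomial in the outer loop. After replacing $\epsilon$ by $\epsilon/2$, an inverse polynomial $\zeta$ therefore suffices.

The same estimates show that every query point has polynomial size. Each partial sum is at most $K$ times the sum of the norms of the local gradients involved, plus rounding. This bound does not depend on the sampled tree. By Jensen's inequality, a coordinate takes $\tilde O(1)$ bits in expectation.
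\end{proof}

\subsection{The Hard Function}
Fix $N\ge2$, $T\ge1$ and $\rho\in(0,\frac12]$. The constant $\alpha>0$ will be small in terms of $\rho$. The variable is $x=(s,v,z_1,\dots,z_T)$, with $s\in\R^U$, $v\in\R^m$ and $z_t\in\R^{m'}$. A \emph{layout} consists of the following data.
\begin{itemize}
\item A matrix $B\in\R^{m\times U}$ with $\|B\|\le3$, and a positive semidefinite $Q\in\R^{m\times m}$ with $\|Q\|\le\alpha^3$.
\item Column indices $c_0,\dots,c_T$, unit vectors $u_1,\dots,u_T\in\R^{m'}$ (the true names), and the true keys $\theta_t=Be_{c_{t-1}}$.
\item For $j\le N$ and $1\le t\le T$, a name list $\mathcal N_{j,t}$ of pairs $(u,c)$ that contains $(u_t,c_t)$, and a key list $\mathcal K_{j,t}$ of pairs $(\theta,u)$ that contains $(\theta_t,u_t)$. Every $u$ is a unit vector. The other entries are \emph{decoys}.
\end{itemize}
Regard the $N$ copies of a true entry as one entry. We require two separation properties. Distinct entries of the key lists have keys at distance more than $\rho$. Distinct entries of the name lists of one stage have names with $|\ip u{u'}|\le0.01$.

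Let $\chi_{a,b}$ be a smooth nonincreasing function equal to $1$ on $(-\infty,a]$ and to $0$ on $[b,\infty)$. Let $\varsigma$ be smooth, equal to the identity on $[-300,300]$ and constant near $\pm\infty$, with $0\le\varsigma'\le1$. Put
\[
\phi(z)=1-\chi_{200.5,201}(\|z\|),\qquad g_{t,u}=\chi_{1.5,2}(\|z_t-203u\|)\ \chi_{0.5,1}\Big(\sum_{t'>t}\phi(z_{t'})\Big).
\]
For $t=0$, omit the first factor of $g_{t,u}$, and let $\mathcal N_{j,0}$ have a single entry with index $c_0$. Define
\begin{align*}
h_j(x)={}&\sum_{t=1}^T\Big[\tfrac34(\|z_t\|-200)_+^2-\chi_{202,204}(\|z_t\|)\sum_{(u,c)\in\mathcal N_{j,t}}(\ip u{z_t}-200)_+^2\Big]\\
&+\frac\alpha2\|s\|^2-\alpha\sum_{t=0}^{T-1}\sum_{(u,c)\in\mathcal N_{j,t}}g_{t,u}\,\varsigma(s_c)\\
&+\frac{\alpha^2}2\|v\|^2-\alpha^3\sum_{t=1}^T\sum_{(\theta,u)\in\mathcal K_{j,t}}\chi_{\rho/4,\rho/2}(\|v-\theta\|)\,\varsigma(\ip u{z_t}),\\
H(x)={}&\frac1N\sum_{j=1}^Nh_j(x)-\alpha^2\ip v{Bs}+\tfrac12\ip v{Qv}.
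\end{align*}

\begin{lemma}\label{landscape}
For small $\alpha$, each $h_j$ is $C$-smooth, $\|\nabla h_j(0)\|\le1$, and $H(0)-\inf H\le17T$. If $\|\nabla H(x)\|\le\alpha^5$, then $\|z_T-203u_T\|<1.5$.
\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ may depend on $\rho$.

\emph{Regularity.} Call a name $u$ \emph{active} at $z$ if $\|z\|<204$ and $\ip uz>200$. Then $z/\|z\|$ is within $0.2$ of $u$, so each stage has at most one active name. At most one key term is nonzero at any point. If $g_{t,u}\ne0$ and $t\ge1$, then $\phi(z_t)=1$, which makes all earlier $g$'s vanish. So at most one $g_{t,u}$ is nonzero.

Since $\phi$ is nonnegative and smooth, $\|\nabla\phi\|^2\le C\phi$. Thus $\sum_{t'>t}\phi(z_{t'})$ has a bounded gradient wherever it is at most $1$, and its Hessian is block diagonal. These facts give the bounds on $h_j$. The quadratic part of $H$ in $(s,v)$ is nonnegative, each bracket is at least $-16$, and $H(0)=0$. This gives the gap.

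\emph{One block.} Let $V_t$ be the average over $j$ of the $t$-th bracket. In it the true name has weight $1$, and each decoy has weight $1/N\le\frac12$. Write $\omega=z/\|z\|$ and $a=(\|z\|-200)_+$. Then $\nabla V_t(z)=A\omega-\beta u$, where $u$ is the active name ($\beta=0$ if there is none) and $A\ge\frac32a$, with equality for $a\le2$. Unless the true name is active, $0\le\beta\le a$, and so
\begin{equation}\label{outside}
\|\nabla V_t(z)\|\ge a/2 .
\end{equation}
We claim that for $a\le2$ and $\eta\in[0,1]$,
\begin{equation}\label{inside}
\|\nabla V_t(z)-\eta u_t\|\ge c\,(a+\eta)^{3/2}.
\end{equation}
Call the vector on the left $\mathbf d$. If a decoy is active, then $|\ip{u_t}\omega|\le0.21$. Hence $\ip{\mathbf d}\omega\ge A/3-0.21\eta$ and $\ip{\mathbf d}{-u_t}\ge\eta-0.22A$. Adding these proves \eqref{inside}.

Otherwise $\mathbf d=A\omega-(\beta+\eta)u_t$, so $\|\mathbf d\|\ge\eta-\frac32a$. It remains to show $\|\mathbf d\|\ge ca^{3/2}$. If $1-\ip{u_t}\omega\ge a/2000$, the distance from $A\omega$ to the ray through $u_t$ is at least $A\sqrt{a/2000}$. If not, then $\ip{u_t}z-200\ge0.89a$, so $\|\mathbf d\|\ge\beta-A\ge0.28a$.

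\emph{Stationary points.} Suppose $\|\nabla H(x)\|\le\alpha^5$. Then $\|\nabla V_t(z_t)\|=O(\alpha)$ for all $t$. By \eqref{outside} and \eqref{inside}, either $\|z_t\|<200.25$, or the true name is active and $202<\|z_t\|<204$. In the second case, the component of $A\omega$ orthogonal to $u_t$ is $O(\alpha)$. Thus $\|z_t-203u_t\|<1.5$, and we call $t$ \emph{locked}.

Let $t$ be the last locked index, or $0$ if there is none, and suppose $t<T$. Near $x$, the function $g_{t,u_t}$ equals $1$ and all the other $g$'s vanish. Hence
\[
\nabla_sH=\alpha\big(s-\varsigma'(s_{c_t})e_{c_t}\big)-\alpha^2B^\top v,\qquad\nabla_vH=\alpha^2(v-Bs)+Qv+O(\alpha^3).
\]
These equations first give $\|s\|\le2$ and $\|v\|\le7$. They then give $s=e_{c_t}+O(\alpha)$ and $v=\theta_{t+1}+O(\alpha)$. So $\|v-\theta_{t+1}\|<\rho/4$, and
\[
\nabla_{z_{t+1}}H=\nabla V_{t+1}(z_{t+1})-\alpha^3u_{t+1}.
\]
By \eqref{inside}, this has norm at least $c\alpha^{9/2}>\alpha^5$, a contradiction.
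\end{proof}

In both lower bounds, $\rho$ and $\alpha$ are universal constants. For a suitable $\ell\in[cL/K,L]$ we will build an instance with
\begin{equation}\label{scale}
\Phi(x)=\ell\varrho^2H(x/\varrho),\qquad\varrho=\frac{2\epsilon}{\alpha^5\ell},\qquad T=\Big\lfloor\frac{\alpha^{10}\ell\Delta}{68\epsilon^2}\Big\rfloor .
\end{equation}
The hypothesis on $\epsilon$ ensures $T\ge2$, and the gap of $\Phi$ is at most $\Delta$. By Markov's inequality, a correct algorithm has $\|\nabla H(\hat x/\varrho)\|\le\alpha^5$ with probability at least $\frac34$.

For an $(N,p,r)$-system with groups $S_1,\dots,S_N$, let $S_j^i$ be the set of vertices within distance $i$ of $S_j$, for $0\le i<\lceil r/2\rceil$. Neighborhoods of different groups are disjoint. A message leaves at most one of the sets $S_j^i$ and enters at most one.

\subsection{The Lower Bound on Messages}
\begin{proof}[Proof of Theorem~\ref{zr}]
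Take a system that attains \eqref{gamma}, and form $N_1=\lfloor N/2\rfloor$ disjoint pairs of groups. Use a layout without decoys, with $m'=1$, $u_t=1$ and $c_t=t$, so that all $h_j$ coincide. The coordinates of $s$ are $s_0,\dots,s_{T-1}$. Those of $v$ are $v_{t,j}$, for $t\le T$ and $j\le N_1$. The keys are $\theta_t=N_1^{-1/2}\sum_je_{t,j}$.

\emph{Instance.} Let $c_*$ be a small constant and $a_0=c_*Lp/N$. Choose
\[
(k,a,\tau)=\begin{cases}\big(\lfloor\sqrt{a_0/(2\mu)}\rfloor,\ 2\mu k^2,\ N_1^{-1/2}\big)&\text{if }a_0\ge2\mu,\\[2pt]
\big(1,\ a_0,\ \min\{1,(p\kappa)^{-1/2}\}\big)&\text{otherwise.}\end{cases}
\]
Stage $t$ has dual coordinates $y_{t,0}$ and $y_{t,j,i}$, for $j\le N_1$ and $1\le i\le k$. Write $y_{t,j,0}$ for $\tau y_{t,0}$. The dual part of $F$ is
\begin{equation}\label{dual}
-\frac\mu2\|y\|^2+b\sum_t\Big(s_{t-1}y_{t,0}-\alpha^2\sum_jv_{t,j}y_{t,j,k}\Big)-\frac a2\sum_{t,j,i}(y_{t,j,i}-y_{t,j,i-1})^2,
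\end{equation}
where $b$ is fixed below. We call the terms of the last sum \emph{links}. Link $(t,j,i)$, multiplied by $N/p$, is given to the workers of one group of pair $j$. The group is chosen by the parity of $(t-1)k+i$. All other terms are given to every worker.

Let $\mathcal L$ be the $k\times k$ matrix of the form $y_1^2+\sum_{i\ge2}(y_i-y_{i-1})^2$, so that $(\mathcal L^{-1})_{ii'}=\min\{i,i'\}$. Put
\[
P=(\mu I+a\mathcal L)^{-1},\quad\varphi=aPe_1,\quad\Theta=\mu+N_1\tau^2a(1-\varphi_1),\quad\omega=\sqrt{N_1}\,\tau\varphi_k,\quad b=\sqrt{c_*L\Theta}.
\]
Maximizing \eqref{dual}, first over the $y_{t,j,i}$ and then over the $y_{t,0}$, gives
\begin{equation}\label{schur}
\frac{c_*L}2\Big[\sum_t\big(s_{t-1}-\alpha^2\omega\ip{\theta_t}v\big)^2+\alpha^4\Theta P_{kk}\|v\|^2\Big].
\end{equation}

Entrywise, $0\le P\le(a\mathcal L)^{-1}$. Also $\mathbf1-\varphi=\mu P\mathbf1$ and $a(1-\varphi_1)=\mu\sum_i\varphi_i$. When $a_0\ge2\mu$, these give $\frac12\le\varphi_k\le1$, $P_{kk}\le k/a$ and $\Theta\le2\mu k$. Otherwise $\varphi_1=a/(a+\mu)\ge a/(3\mu)$, $P_{11}\le1/\mu$ and $N_1\tau^2a\le\mu$. In both cases
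\begin{equation}\label{gain}
\Theta\le L,\qquad\Theta P_{kk}\le2,\qquad\frac cK\le\omega\le1,\qquad k\omega\ge\frac{c\min\{p\kappa,\sqrt{p\kappa}\}}{\sqrt N}.
\end{equation}

Set $\ell=c_*\omega L$, and give every worker the additional function
\[
\ell\varrho^2h_1(x/\varrho)-\frac{c_*L}2\big(\|s\|^2+\alpha^4\Theta P_{kk}\|v\|^2\big).
\]
By \eqref{schur}, Eq.~\eqref{scale} holds with $Q=\alpha^4\omega BB^\top$. Each local function is $\mu$-strongly concave in $y$. Its smoothness constant is at most $\mu+O(\sqrt{c_*}L)\le L$, and its gradient at the origin is $O(\epsilon)$. So the assumptions hold.

\emph{Counting.} Let $\mathsf t_t$ be the first time that some worker has more than half of the coordinates $v_{t,j}$ available. Before this time no query has $v$ within $\rho/2$ of $\theta_t$. By the formulas for $h_1$ and \eqref{dual}, the coordinates $z_t$ and $s_t$, and all those of later stages, are then unavailable everywhere. By Lemma~\ref{landscape}, a successful run reaches $\mathsf t_T$. Put $\mathsf t_0=0$.

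Consider one of the more than $N_1/2$ indices $j$ that define $\mathsf t_t$. Between $\mathsf t_{t-1}$ and $\mathsf t_t$, the coordinates $y_{t,j,1},\dots,y_{t,j,k},v_{t,j}$ first appear in this order. The coordinate $y_{t,j,i}$ first appears in the group that holds link $(t,j,i)$.

For $i<k$, this coordinate must travel to the other group of the pair before the next one appears. On the way it leaves all $\lceil r/2\rceil$ neighborhoods of the sending group. For $i=k$, a message must likewise leave each of these neighborhoods before $v_{t,j}$ can reach the worker that defines $\mathsf t_t$. The only exception is when that worker lies in one of them, which happens for at most one $j$.

If $N_1\ge2$, each stage therefore costs $\Omega(Nkr)$ messages. If $N_1=1$, all $Tk$ links are used in order by alternating groups, which costs at least $(Tk-1)\lceil r/2\rceil$ messages. In both cases \eqref{scale} and \eqref{gain} give a total of $\Omega(TNkr)=\Omega(\Gamma_\kappa(\G)L\Delta/\epsilon^2)$.
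\end{proof}

\subsection{The Lower Bound on Bits}
A \emph{rectangle partition} is a partition of the joint input space of $N$ parties into product sets. We use the same symbol for the partition and for the part containing the input. The next lemma says that a short transcript does not notice a common list entry that no party can predict.

\begin{lemma}\label{plant}
Party $j$ has input $(Y_j,X_j)$. Under $\mathbb P$, the $X_j$ are lists of $M$ independent draws from a law $\nu$, independent of each other and of $(Y_1,\dots,Y_N,\Xi)$. Let $Z$ be a function of $\Xi$. Under $\mathbb P'$, an independent uniform position of each list is overwritten by $Z$. Let $\Pi$ be a rectangle partition with at most $e^b$ parts. Suppose there is an event $\mathcal H$ with
\[
\mathbb P(Z\in\cdot\,,\ \mathcal H\mid\Pi,Y_j)\le A\nu\quad\text{for every }j .
\]
Then the laws of $(\Pi,\Xi)$ under $\mathbb P$ and $\mathbb P'$ have total variation distance at most $\mathbb P(\mathcal H^c)+NA\sqrt{b/M}$.
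\end{lemma}

\begin{proof}
Given $(\Pi,Y,\Xi)$, under $\mathbb P$ the list $X_j$ has the law $\nu^M$ conditioned on a set $\mathcal R_j$ that depends only on $(\Pi,Y_j)$. Let $g_j$ be the $\nu$-density of a uniformly chosen entry under this conditional law. That is, $g_j(z)\nu^M(\mathcal R_j)$ is the probability that a list with $z$ planted lies in $\mathcal R_j$. So the likelihood ratio of $\mathbb P'$ to $\mathbb P$ on $(\Pi,Y,\Xi)$ is $\prod_jg_j(Z)$. The distance is therefore at most
\[
\E\Big(1-\prod_jg_j(Z)\Big)_+\le\mathbb P(\mathcal H^c)+A\sum_j\E\int(1-g_j)_+\,d\nu .
\]
Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $\mathrm{KL}(g_j\nu\,\|\,\nu)\le M^{-1}\log(1/\nu^M(\mathcal R_j))$. Since $\nu^M(\mathcal R_j)\ge\mathbb P(\Pi\mid Y)$, the expectation of this bound is at most $b/M$. Pinsker's and Jensen's inequalities finish the proof.
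\end{proof}

\paragraph{A random layout.} Let $C_0$ be a constant, and let $C_1$ be large in terms of $C_0$. Put
\[
U_0=\lceil C_1T^2\rceil,\quad U=(T+1)U_0,\quad M_1=\lceil C_1N^3T^3m\rceil,\quad M_2=\lceil C_1^m\rceil,\quad m'=\lceil10^5\log(NTM_1)\rceil .
\]
Assume that $U\le m$ and $Tm'\le m$.

Party $j$ gets a matrix $B_j\in\R^{m\times U}$ with independent centered Gaussian entries of variance $1/m$, and $B=N^{-1/2}\sum_jB_j$. Split the columns into blocks $0,\dots,T$ of size $U_0$. Fix $c_0$ in block $0$. For $t\ge1$, draw $c_t$ uniformly from block $t$ and $u_t$ uniformly from $\{\pm1/\sqrt{m'}\}^{m'}$.

Party $j$ also gets its lists. The list $\mathcal N_{j,t}$ has $M_1$ independent entries with the law of $(u_t,c_t)$. The list $\mathcal K_{j,t}$ has $M_2$ independent entries, each a uniform point of the ball of radius $3$ together with a uniform name. The true entries are then planted at independent uniform positions.

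With probability at least $0.99$, this is a layout and all $\|B_j\|\le3$. Indeed, each norm bound fails with probability at most $e^{-m/2}$, and Hoeffding's inequality separates the names. Distinct keys are independent and have Lebesgue density at most $(C\sqrt m)^m$. So two of them are within distance $\rho$ with probability at most $(C\rho)^m$. A union bound over $(NTM_2)^2$ pairs succeeds once $\rho$ is small in terms of $C_1$.

\begin{lemma}\label{chain}
Let $\Pi_0,\dots,\Pi_T$ be rectangle partitions, with $\Pi_0$ trivial. Suppose $\Pi_t$ refines $\Pi_{t-1}$ by splitting each part into at most $e^{C_0Nm}$ parts. If the unit vector $\hat u$ is a function of $\Pi_T$, then $\ip{\hat u}{u_T}\ge\frac12$ with probability at most $0.1$.
\end{lemma}

\begin{proof}
Put $b=C_0NmT$ and $\eta=1/(100T)$. Let $\Xi$ consist of all the $B_j$, $u_t$ and $c_t$. Let $\mathbb P_t$ be the law in which all name lists are planted, but only the key lists of stages $1,\dots,t$. The true law is $\mathbb P_T$. Let $\tau_t$ be the distance between the laws of $(\Pi_t,\Xi)$ under $\mathbb P_t$ and $\mathbb P_{t-1}$, and let $\tau_0=0$.

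Let $\mathbb P_{t-1}^\circ$ be $\mathbb P_{t-1}$ with the name lists of stage $t$ left unplanted. Under this law, $(u_t,c_t)$ is independent of the inputs and of the rest of $\Xi$. By Lemma~\ref{plant} with $A=1$, the laws of $(\Pi_t,\Xi)$ under $\mathbb P_{t-1}^\circ$ and $\mathbb P_{t-1}$ differ by at most $N\sqrt{b/M_1}\le\eta$. In particular, the probability in the lemma is at most $\tau_T+\eta+e^{-m'/8}$. So it suffices to show that $\tau_t\le\tau_{t-1}+4\eta$.

Let $\xi_j=B_je_{c_{t-1}}$ be the shares of $\theta_t$, and let $\gamma$ be the Gaussian law of $\xi=(\xi_1,\dots,\xi_N)$. Let $W$ consist of all true names and indices, together with the columns $c_0,\dots,c_{t-2}$ of all the $B_j$.

\emph{Step 1: little is known about $\xi$ before phase $t$.} Let $\mathcal S$ be a set determined by $(\Pi_{t-1},W)$, with $\gamma(\mathcal S)\le e^{-Nm}$. We claim that
\begin{equation}\label{fresh}
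\mathbb P_{t-1}(\xi\in\mathcal S)\le\tau_{t-1}+2\eta .
\end{equation}
This is clear for $t=1$. For $t\ge2$, pass to $\mathbb P^\circ_{t-2}$ at a cost of $\tau_{t-1}+\eta$. Under that law $c_{t-1}$ is uniform and independent of the inputs. Also, the $U_0$ columns of block $t-1$ are independent of each other and of $W$. Hence the mutual information between $\xi$ and $(\Pi_{t-1},W)$ is at most $b/U_0$. Data processing for the event $\{\xi\in\mathcal S\}$ gives
\[
\mathbb P^\circ_{t-2}(\xi\in\mathcal S)\le\frac{b/U_0+\log2}{Nm}\le\eta .
\]

\emph{Step 2: most shares are still spread out after phase $t$.} Work under $\mathbb P_{t-1}$. All planted entries are determined by $W$, so the inputs are independent given $W$. They remain independent given $(\Pi_t,W)$, because $\Pi_t$ is a rectangle. Let $p_j$ be the density of $\xi_j$ given $(\Pi_t,W)$, relative to its Gaussian law.

The set $\{\prod_jp_j>e^{(C_0+1)Nm}\}$ has $\gamma$-measure at most $e^{-(C_0+1)Nm}$. Apply \eqref{fresh} to the union of these sets over all parts $\Pi_t\subseteq\Pi_{t-1}$. In addition, each event $\{p_j(\xi_j)<e^{-m}\}$ has probability at most $e^{-m}$. Outside these events,
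\[
\sum_j\big(\log p_j(\xi_j)\big)_+\le(C_0+2)Nm ,
\]
so the set $I=\{j:\log p_j(\xi_j)\le4(C_0+2)m\}$ has more than $3N/4$ elements.

Let $\mathcal H$ be the event that $|I|>3N/4$, that $\mathbb P_{t-1}(j\in I\mid\Pi_t,W)\ge e^{-m}$ for every $j\in I$, and that $\|\theta_t\|\le3$. Then
\[
\mathbb P_{t-1}(\mathcal H^c)\le\tau_{t-1}+2\eta+2Ne^{-m}+e^{-m/2}\le\tau_{t-1}+3\eta .
\]

\emph{Step 3: no party can predict the key.} Let $Y_j$ be the input of party $j$ without $\mathcal K_{j,t}$. Condition on $(\Pi_t,W,I,Y_j)$, and suppose the first two conditions of $\mathcal H$ hold. The shares of the other parties are still independent. At least $N/4$ of them belong to $I$, and these have Lebesgue density at most $(C\sqrt m)^m$. In this step $C$ depends only on $C_0$.

We use the inequality of Bobkov and Chistyakov \cite{bc}: a sum of $k$ independent vectors in $\R^m$, each with density at most $D$, has density at most $D(e/k)^{m/2}$. It shows that $\theta_t=N^{-1/2}\sum_i\xi_i$ has conditional density at most $(C\sqrt m)^m$. The ball of radius $3$ has volume at most $(C/\sqrt m)^m$, and there are at most $2^m$ names. So the hypothesis of Lemma~\ref{plant} holds for $Z=(\theta_t,u_t)$ with $A=C^m$. Therefore
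\[
\tau_t\le\tau_{t-1}+3\eta+NC^m\sqrt{b/M_2}\le\tau_{t-1}+4\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bits}]
\emph{Instance.} Fix an $(N,p,r)$-system. Let $m=\lfloor d/3\rfloor$ and $\ell=c_*pL\min\{1,\sqrt{\kappa/N}\}$, with $c_*$ small. Since $p\ge N/K$, we have $\ell\ge c_*L/K$. Take $T$ from \eqref{scale} and draw the random layout. The hypothesis on $d$ ensures $U\le m$ and $Tm'\le m$.

Let $y\in\R^U$. Every worker holds $-\frac\mu2\|y-\frac{\sqrt\kappa}2s\|^2$. The workers of $S_j$ hold in addition
\[
\frac\ell p\Big[\varrho^2h_j(x/\varrho)-2\alpha^2\sqrt{N/\kappa}\ \ip v{B_jy}\Big].
\]
Unused primal coordinates are ignored, and each unused dual coordinate $y_i$ carries $-\frac\mu2y_i^2$. Averaging and maximizing over $y$ gives \eqref{scale} with $Q=4\alpha^4(\ell/L)BB^\top$.

Each local function is $\mu$-strongly concave in $y$. On the event of probability $0.99$ above, its smoothness constant is at most $\mu+L/4+O(c_*L)\le L$. The mean squared gradient at the origin is $O(\epsilon^2/p)\le L\Delta$. So the assumptions hold on that event.

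\emph{Reduction.} Suppose a correct protocol uses at most $c\,rNmT$ bits in expectation on every instance that satisfies the assumptions. Extend it arbitrarily to other inputs. Draw $i$ uniformly from $\{0,\dots,\lceil r/2\rceil-1\}$. Form one stream from all messages that enter or leave $S_1^i,\dots,S_N^i$, ordered by round, sender and receiver. Each message belongs to the stream for at most two values of $i$.

Let $\hat u$ be the normalized sign vector of the block $z_T$ of the output. By Markov's inequality and Lemma~\ref{landscape}, with probability at least $0.6$ the stream has fewer than $NmT$ bits and $\ip{\hat u}{u_T}\ge\frac12$. Fix $i$ and the randomness of the protocol so that this remains true.

Let $\Pi_t$ record the first $tNm$ bits of the stream, extended to the end of the current header if necessary. If the stream is shorter, $\Pi_t$ records all of it. In that case $\Pi_T$ also records $\hat u$.

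Given the messages that enter $S_j^i$, the behavior of this set depends only on the input of party $j$. The workers outside these sets hold a fixed function. So each $\Pi_t$ is a rectangle partition. Headers and $\hat u$ have $O(m)$ bits, so each part splits into at most $e^{C_0Nm}$ parts, for a universal $C_0$. This contradicts Lemma~\ref{chain}.

Hence the expected number of bits on some instance is
\[
\Omega(rNmT)=\Omega\Big(d\,rp\sqrt{N\min\{\kappa,N\}}\ \frac{L\Delta}{\epsilon^2}\Big).
\]
The second inequality of the theorem holds because $\Gamma_1(\G)=\max rp\sqrt N$.

For minimization, take $\ell=c_*pL/\sqrt N$. Give the workers of $S_j$ the function $\frac\ell p[\varrho^2h_j(x/\varrho)-\alpha^2\sqrt N\ip v{B_js}]$, and give all other workers zero. The average is \eqref{scale} with $Q=0$, and the same proof applies.
\end{proof}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{examples}]
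The $K$ singletons give $\Gamma_\kappa\ge\sqrt{K\kappa}$ on every graph, and $\Gamma_\kappa\le\sqrt\kappa\max r\sqrt N$. This settles the case of polylogarithmic diameter.

The $N$ neighborhoods of radius $\lceil r/2\rceil-1$ are disjoint. On the grid each has $\Omega(r^2)$ vertices, so $r\sqrt N=O(\sqrt K)$. On any graph each has at least $r/2$ vertices, so $r\sqrt N\le\sqrt{2K\diam(\G)}$. This is attained up to a constant, with $p=\Omega(1)$, by two opposite quarters of the ring and by the outer halves of the paths of the tree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{bitcor}]
Part (a) follows from Theorems~\ref{upper} and~\ref{bits} and the inequality $\Gamma_\kappa\le\kappa\Gamma_1$. For the upper bound in minimization, add a scalar $y$ and the term $-\frac L4y^2$, so that $\kappa=2$. For part (b), apply Theorem~\ref{bits} to the $K$ singletons, and combine Theorem~\ref{upper} with Corollary~\ref{examples}.
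\end{proof}

\end{document}
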